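# Exact Node Probabilities of Loop-Erased Steiner Trees Are #P-Hard, Even with One Terminal

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Aslay and Gionis reconstruct a cascade by connecting the observed nodes to a root with loop-erased random walks. They estimate by Monte Carlo the probability that each other node lies in the resulting Steiner tree. This tree is part of a random spanning tree, so one may hope to replace the sampling by an exact determinant computation.

We show that the node probabilities are #P-hard to compute on undirected, unweighted graphs, already with one terminal. That is, it is #P-hard to compute the probability that a loop-erased random walk visits a given vertex. This holds on subgraphs of the two-layer grid with maximum degree three, and also on graphs that exclude a fixed minor. On planar graphs, where known methods take polynomial time for any fixed number of terminals, we prove #P-hardness when that number is unbounded. Finally, unless NP = RP, the sampler's distribution cannot be efficiently sampled once it is conditioned on an order of infection times for arbitrarily many nodes.

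## I. Introduction

Cascade reconstruction asks which nodes of a network have been infected, given a few that are known to be. The method of Xiao, Aslay and Gionis [1] treats the observed nodes as terminals, samples Steiner trees with Wilson's algorithm [2], and scores each node by the fraction of trees that contain it.

Sampling is justified in [1] by a #P-hardness lemma. That lemma concerns independent transmissions along edges, and does not apply to the distribution from which the trees are drawn. This distribution has much more structure. Spanning trees are counted by a determinant, and so are those containing a given set of edges. With one terminal, the expected *signed* use of an edge is an electrical current. On planar graphs, even the probability that the path visits a vertex can be computed [3]. This suggests that the Monte Carlo step could be removed.

We show that removing it would solve a #P-hard problem. The proof starts from the star–mesh transformation. A star with four leaves is electrically equivalent to a weighted $K_4$, but the two networks weight the connections among the leaves differently. Combining the star with a negative $K_4$ cancels every electrical effect and leaves only this difference. A chain of such gadgets computes the permanent.

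Our contributions are as follows. All #P-hardness is under polynomial-time Turing reductions.

- With one terminal, node probabilities are #P-hard on subgraphs of $\mathbb Z^2\times\{0,1\}$ of maximum degree three, and on $K_t$-minor-free graphs for a fixed $t$. On the first class, edge probabilities and the expected length of the loop-erased walk are #P-hard too (Section IV).
- With an unbounded number $k$ of terminals, node probabilities are #P-hard on subgraphs of $\mathbb Z^2$ of maximum degree three. Known techniques give time $n^{O(k)}$ on $n$-node planar graphs. So neither planarity nor the bound on $k$ can be dropped from this tractable case (Section V).
- The conclusion of [1] asks for sampling under node-order constraints. Counting order-respecting spanning trees is #P-hard with two time stamps. With arbitrarily many stamps, the conditioned distribution has no efficient approximate sampler unless NP = RP (Section VI).

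## II. Related work

**Cascade reconstruction.** The hardness lemma of [1] rests on two-terminal reliability, for which Feng, Fu and Guo [4] recently gave a randomized approximation scheme. Finding a single best cascade is NP-hard in several settings, including temporal observations [5] and pooled tests [6]. These results do not concern random spanning trees.

**Loop-erased walks.** Edge events in a random spanning tree are determinantal [7]. The all-minors matrix-tree theorem [8] and Fomin's identity [9] give alternating sums over the ways of pairing marked vertices. A node probability needs a sum without signs.

Kenyon [10] and Kenyon and Wilson [3] separate the terms topologically for graphs on surfaces. This is the closest work to ours. The mean length of the loop-erased walk on general graphs was recently studied in [11], starting from a sum over all simple paths.

For directed chains, even deciding whether a node probability is positive is NP-hard, by the two-paths theorem of Fortune, Hopcroft and Wyllie [12]. For undirected graphs that question is easy, and we know of no earlier hardness result for the probability itself.

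**Techniques.** The algebra in Section IV is the graded Möbius algebra of a complete graph; see [13]. Our element $R$ is, up to sign, the four-point expression known to vanish in the Grassmann representation of forests [14]. We use the fact that it does not vanish for the forests themselves.

Negative weights and interpolation follow Valiant [15] and Jaeger, Vertigan and Welsh [16]. Threading two paths through a chain of switches is an idea from [12]. Confining the nonplanar part of a reduction to one face follows Curticapean and Xia [17].

## III. Problem definition

**Tree model.** Let $G=(V,E)$ be a connected undirected graph with a root $r$ and terminals $X$. For a spanning tree $T$, let $T_X$ be the smallest subtree containing $X\cup\{r\}$.

**Problem 1 (Node probability).** *Given $G$, $r$, $X$ and $v\notin X\cup\{r\}$, compute $\Pr(v\in T_X)$ for a uniform spanning tree $T$.*

When $X=\{x\}$, the tree $T_X$ is distributed as the loop-erased random walk from $x$ to $r$ [2].

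**Relation to the samplers of [1].** Take transmission probabilities $p_{uv}=1/\deg(v)$. The Markov chain of [1] is then the simple random walk, and the resampling weights applied to the LERW sampler all equal one. The TRIM sampler returns $T_X$ by definition. LERW has the same distribution, because Wilson's algorithm may process the terminals first. So Problem 1 asks for the limit of the scores obtained with LERW.

Theorem 2 of [1] states instead that LERW returns a tree with probability proportional to the product of its transition probabilities. This is not correct in general. On $K_4$ with one terminal, LERW returns the direct edge with probability $1/2$, while the product formula gives $9/17$. Our results concern the distribution that the samplers actually produce.

**Forest weights.** A *network* is a loopless multigraph with rational edge weights, possibly negative. The weight of a forest is the product of its edge weights. We write:

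- $\tau_G$ for the total weight of the spanning trees;
- $N_G$ for the total weight of the spanning trees with $v\in T_X$;
- $Z_G(A\mid B)$ for the total weight of the spanning forests with exactly two trees, one containing $A$ and the other containing $B$.

For unit weights, $\Pr(v\in T_X)=N_G/\tau_G$. Since $\tau_G$ is a determinant, the difficulty lies in $N_G$. The next lemma lets us use signed weights in reductions.

**Lemma 1.** *Fix $c$. Let $G$ be a connected loopless multigraph in which $v$ has degree two. Divide its edges into $c$ classes, and regard $N_G$ as a polynomial with one weight variable per class. This polynomial can be computed in polynomial time from an oracle for Problem 1, with the same number of terminals, on any one of the following:*

1. *simple graphs that are subdivisions of $G$;*
2. *subgraphs of $\mathbb Z^2\times\{0,1\}$ of maximum degree three;*
3. *subgraphs of $\mathbb Z^2$ of maximum degree three, provided $G$ is planar.*

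*Proof.* Replace each edge $e$ by a path of $\ell_e\ge2$ unit edges. A spanning tree either contains this path or omits exactly one of its edges. So the new value of $N$ is $\prod_e\ell_e$ times the value of $N_G$ at the weights $1/\ell_e$. Give all edges of a class the same length, and let each of the $c$ lengths range over $|V|$ values. Interpolation recovers $N_G$, which proves case 1.

For cases 2 and 3, first replace each vertex of degree $d>3$ by a path of $d$ vertices, each taking one old edge. In the planar case, assign these edges in their cyclic order. One copy inherits any role as root or terminal. Put the new edges in a new class. The spanning trees containing all of them correspond to the spanning trees of $G$, and the event $v\in T_X$ is preserved. Hence $N_G$ is a coefficient of the new polynomial, and we may assume maximum degree three.

Next, draw $G$ in the grid, with vertices in layer $0$ and edges as internally disjoint paths. For planar $G$, a one-layer drawing of polynomial size can be found in polynomial time [18]. For general $G$, put vertex $i$ at $(3i,0,0)$ and reserve columns $3i-1,3i,3i+1$ of layer $0$ for its edges. Edge $j\ge1$ follows its two reserved columns up to row $j$, and joins them along row $j$ of layer $1$.

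It remains to prescribe the lengths. Let $D\ge|V|$ bound all path lengths, and scale the first two coordinates by $s=64D$. Every path now has even length at most $sD$, and contains a straight segment of length $s$ in layer $0$. Beside the middle quarter of this segment, reserve a square of side $s/4$. These squares are disjoint and meet no other path. In each square we can insert $s/8$ U-shaped detours of width one and height at most $s/4$. They add any even length up to $s^2/16=4sD$.

Each path can therefore be given any even length in $[sD,4sD]$, which provides enough interpolation points. ∎

## IV. Hardness with a single terminal

### A. An algebra of forests

For a finite set $S$, let $\mathcal A(S)$ be the rational vector space whose basis is the set of partitions of $S$. The *rank* of a partition is $|S|$ minus its number of blocks. The product of two partitions is their join if the rank of the join is the sum of their ranks, and is zero otherwise. This describes the union of two edge-disjoint forests, with zero indicating a cycle. The product is commutative and associative.

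We omit singleton blocks from the notation. Thus $[abc]$ has one nontrivial block, $[ab][cd]$ has two, and $1$ has none. For example, $[ab][bc]=[abc]$ and $[ab]^2=0$. For a network with weights $w_e$, the product
$$\prod_{e=ab}\bigl(1+w_e[ab]\bigr)$$
is the weighted sum of its spanning forests, each recorded by its partition into trees.

To *eliminate* a vertex $z$, apply the following linear map $\partial_z$. It sends a partition to zero if $z$ is a singleton, and otherwise deletes $z$ from its block. It lowers rank by one and commutes with multiplication by elements that do not involve $z$.

Suppose we eliminate all vertices of a network outside a set $S$. The coefficient of a partition of $S$ is then the weight of the spanning forests that induce this partition and have a vertex of $S$ in every tree.

### B. The gadgets

For four distinct vertices, define the symmetric element
$$R_{abcd}=[abc]+[abd]+[acd]+[bcd]-[ab][cd]-[ac][bd]-[ad][bc].$$

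**Lemma 2.** *For distinct vertices,*
$$[ab]\,R_{abcd}=0,\qquad \partial_dR_{abcd}=0,\qquad \partial_u\partial_z\bigl(R_{abuz}R_{uzcd}\bigr)=-2R_{abcd}.$$

*Proof.* After multiplication by $[ab]$, two triples and two pairings survive, and each becomes $[abcd]$. Under $\partial_d$, the triples and the pairings each sum to $[ab]+[ac]+[bc]$. This gives the first two identities.

The left side of the third identity has rank two. It is invariant under $a\leftrightarrow b$, under $c\leftrightarrow d$, and under exchanging these two pairs. So three coefficients determine it.

The table lists the contributing pairs of terms, one from each factor, with their signs. Each listed pair has a distinct mirror image under $u\leftrightarrow z$, which contributes equally.

| Result | Contributing pairs, up to $u\leftrightarrow z$ | Total |
|---|---|---|
| $[ac][bd]$ | $+([au][bz],\,[cu][dz])$ | $2$ |
| $[abc]$ | $+([abu],\,[cuz])$, $-([au][bz],\,[cuz])$, $-([abu],\,[cu][dz])$ | $-2$ |
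| $[ab][cd]$ | $+([abu],\,[cdz])$, $-([abu],\,[cd][uz])$, $-([ab][uz],\,[cdu])$, $+([ab][uz],\,[cu][dz])$, $+([au][bz],\,[cd][uz])$ | $2$ |

These are the coefficients of $-2R_{abcd}$. ∎

A *junction* on $a,b,c,d$ has a private centre joined to the four vertices by edges of weight $4$. It also has the six edges among $a,b,c,d$, each of weight $-1$.

A *switch* on $(a,b;u;c,d)$ has a private vertex $z$, an edge $uz$ of weight $1$, a junction on $a,b,u,z$, and a junction on $u,z,c,d$.

**Lemma 3.** *After its private vertices are eliminated, a junction equals $16(1+R_{abcd})$, and a switch equals $256(1+J)$. Here $J\in\mathcal A(\{a,b,u,c,d\})$ is homogeneous of rank three, and $\partial_uJ=-2R_{abcd}$.*

*Proof.* Let $P_2$ be the sum of the six elements $[ij]$ on $a,b,c,d$. Let $P_3$ be the sum of the four triples, and $P_{22}$ the sum of the three pairings. Eliminating the centre of the star gives
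$$16\bigl(1+P_2+4P_3+16[abcd]\bigr).$$
Counting the forests of $K_4$ gives
$$K:=\prod_{ij}(1+[ij])=1+P_2+3P_3+P_{22}+16[abcd].$$
So the star equals $16(K+R_{abcd})$.

Now multiply by $\prod_{ij}(1-[ij])$. This turns $K$ into $1$, since $[ij]^2=0$. It leaves $R_{abcd}$ unchanged by Lemma 2. This proves the claim for a junction.

For the switch, put $R=R_{abuz}$ and $R'=R_{uzcd}$. Lemma 2 gives $[uz]R=[uz]R'=0$ and $\partial_zR=\partial_zR'=0$. Hence
$$\partial_z\bigl((1+[uz])(1+R)(1+R')\bigr)=\partial_z\bigl(1+[uz]+R+R'+RR'\bigr)=1+\partial_z(RR').$$
Take $J=\partial_z(RR')$ and apply the third identity of Lemma 2. ∎

### C. Reduction from the permanent

Let $W$ be a network, and let $U_1,\dots,U_m$ be nonempty sets of its vertices. Put $h=\sum_i|U_i|$. Build a network $G$ as follows.

1. Multiply all weights of $W$ by a variable $y$.
2. Add vertices $a_0,b_0,\dots,a_m,b_m$.
3. For each $i$ and each $u\in U_i$, add a switch on $(a_{i-1},b_{i-1};u;a_i,b_i)$.
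4. Add a vertex $v$, joined to $a_m$ and $b_m$ by unit edges.

Set $r=a_0$ and $X=\{b_0\}$.

Let $F_W(u_1,\dots,u_m)$ be the weight of the spanning forests of $W$ with $m$ trees, each containing exactly one of the $u_i$. It is zero if two of the $u_i$ coincide.

**Lemma 4.** *The coefficient of $y^{|V(W)|-m}$ in $N_G$ is*
$$256^h\,4^m\sum_{u_1\in U_1,\dots,u_m\in U_m}F_W(u_1,\dots,u_m).\tag{1}$$

*Proof.* A tree path from $a_0$ to $b_0$ through $v$ uses both edges at $v$. Therefore
$$N_G=Z_{G-v}(a_0,a_m\mid b_0,b_m)+Z_{G-v}(a_0,b_m\mid b_0,a_m).\tag{2}$$

Eliminate the private vertices of the switches in $G-v$. By Lemma 3, the result is the forest sum of $W$ multiplied by
$$256^h\prod_{i=1}^m\prod_{u\in U_i}(1+J_{i,u}).$$
There remain $|V(W)|+2m+2$ vertices, so the partitions counted in (2) have rank $|V(W)|+2m$. The chosen power of $y$ selects forests of $W$ of rank $|V(W)|-m$, that is, with $m$ trees. The switches must supply rank $3m$, so exactly $m$ factors $J_{i,u}$ occur.

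Two factors with the same $i$ have total rank six and involve only six vertices, so their product is zero. Each $i$ therefore selects exactly one $u_i\in U_i$.

A tree of $W$ with no selected vertex is disconnected from $a_0,b_0,a_m,b_m$, and such a term contributes nothing. So each of the $m$ trees contains exactly one selected vertex. Eliminating the unselected vertices of $W$ leaves
$$256^h\,F_W(u_1,\dots,u_m)\prod_iJ_{i,u_i}.$$

Eliminating the $u_i$ turns the product into $(-2)^m\prod_iR_{a_{i-1}b_{i-1}a_ib_i}$. By Lemma 2, eliminating $a_i,b_i$ for $0<i<m$ then gives
$$(-2)^{2m-1}R_{a_0b_0a_mb_m}.$$
Each of the two pairings in (2) has coefficient $2^{2m-1}$ in this element. Adding them gives (1). ∎

**Theorem 1.** *Problem 1 is #P-hard with $|X|=1$ on each of the following classes:*

*(a) subgraphs of $\mathbb Z^2\times\{0,1\}$ of maximum degree three;*

*(b) graphs with no $K_t$ minor, for some absolute constant $t$.*

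*Proof.* We reduce from the permanent of an $m\times m$ zero–one matrix $Q$, which is #P-hard [15]. We may assume that $Q$ has no zero row or column, so the networks below are connected.

(a) Let $W$ consist of $m$ isolated vertices, one per column, and let $U_i=\{j:Q_{ij}=1\}$. Then $F_W(u_1,\dots,u_m)$ is one if the $u_i$ are distinct, and zero otherwise. So
$$N_G=256^h\,4^m\operatorname{per}(Q).$$
The only weights are $4$, $1$ and $-1$, and case 2 of Lemma 1 applies.

(b) Create a vertex $u_{ij}$ for each entry $Q_{ij}=1$, and let $U_i$ consist of those in row $i$. Place these vertices on the boundary of a disc, row after row. Join the vertices of each column by a path of unit edges, drawn in the disc as chords in general position. Subdivide so that each crossing is between two short edges $ac$ and $bd$ with four new endpoints. Call the resulting network $W_0$.

Since $W_0$ is a forest with $m$ trees, $F_{W_0}(u_1,\dots,u_m)$ is one if the selected vertices lie in different columns, and zero otherwise.

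Replace each crossing pair $ac,bd$ by a wheel with rim $a,b,c,d$. Give its spokes weight $4$ and its rim edges weight $-1$. The new network $W$ is drawn in the disc without crossings.

By the matrix-tree theorem [8], $F_W(u_1,\dots,u_m)$ is the determinant of the Laplacian with the selected rows and columns deleted. Take the Schur complement of a hub, whose diagonal entry is $16$. This replaces its spokes by a unit $K_4$. The rim then cancels four of the six edges, leaving $ac$ and $bd$. If there are $q$ crossings, it follows that $F_W=16^qF_{W_0}$. The sum in (1) is therefore $16^q\operatorname{per}(Q)$.

The switches, listed in boundary order, form a path decomposition of the part of $G$ outside the disc. Each bag consists of the eight vertices of one switch, including its boundary vertex, and $v$ joins the last bag. So $G$ is a planar graph with one vortex of bounded width. Such graphs exclude some fixed $K_t$ as a minor [19], and so do their subdivisions. There are at most six weight classes, and case 1 of Lemma 1 completes the proof. ∎

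**Corollary 1.** *On the graphs of Theorem 1(a), it is #P-hard to compute the probability that a loop-erased random walk uses a given undirected edge. It is also #P-hard to compute the expected length of the walk.*

*Proof.* In the instances produced by Lemma 1, the vertex $v$ and its neighbours have degree two. An edge $e$ at $v$ lies on the path exactly when $v$ does. This proves the first claim.

Replace $e$ by two parallel paths of length two. A spanning tree can use this four-cycle in four ways that connect the ends of $e$, and in four ways that do not. So the induced tree of the original graph is still uniform, and the expected length grows by exactly the probability that the path uses $e$.

The new graph has maximum degree three. By the drawing in Lemma 1, subdividing all its edges equally yields a subgraph of the two-layer grid. This multiplies the expected length by a known factor. ∎

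**Comparison with sampling.** The sampler of [1] estimates a node probability to additive error $\varepsilon$ with $O(\varepsilon^{-2})$ trees. Since $\tau_G\le2^{|E|}$, an error below $2^{-|E|-1}$ determines $N_G$. So an algorithm with running time polynomial in $n$ and $\log(1/\varepsilon)$ would solve a #P-hard problem.

## V. Planar graphs

### A. Many terminals

A junction cannot be drawn in a disc with its four vertices on the boundary. On planar graphs we use the terminals themselves to create the cancellation.

**Theorem 2.** *With the number of terminals unbounded, Problem 1 is #P-hard on subgraphs of $\mathbb Z^2$ of maximum degree three.*

*Proof.* Counting Hamiltonian cycles in planar directed graphs of maximum total degree three is #P-hard [20]. Take such a graph, with $m$ vertices. Split each vertex $u$ into $u^-$ and $u^+$, which take the incoming and outgoing edges respectively. Join them by a *marked* edge. This preserves planarity because the degree is at most three.

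Forget the directions and call the resulting plane graph $H$. The original Hamiltonian cycles correspond to the cycles of $H$ containing every marked edge. Each such cycle can be oriented so that it traverses every marked edge from $u^-$ to $u^+$. We may assume that $H$ is connected and bridgeless, since otherwise the count is zero.

Let $G$ be the dual of $H$, with unit weights. Let $g_u$ and $g'_u$ be the faces to the left and right of $u^-u^+$. Put $A=\{g_u\}$ and $B=\{g'_u\}$. Every cycle being counted separates $A$ from $B$, so we may also assume that these sets are disjoint.

Two-tree spanning forests of $G$ correspond by duality to connected spanning subgraphs of $H$ with exactly one cycle. This cycle separates the two trees. It separates $A$ from $B$ exactly when it contains every marked edge. In that case it is Hamiltonian and is the whole subgraph. So the number of Hamiltonian cycles is $Z_G(A\mid B)$.

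For an integer $\lambda\ge2$, form $G_\lambda$ by adding the following for every $u$:

- a vertex $t_u$, joined to $g_u$ with weight $1$ and to $g'_u$ with weight $\lambda-1$;
- an edge $g_ug'_u$ of weight $-(\lambda-1)/\lambda$.

The result is planar because $g_u$ and $g'_u$ are already adjacent. Let $X=A\cup\{t_u\}_u$. Fix one vertex $u_0$, and put $r=g_{u_0}$ and $b=g'_{u_0}$.

Consider the three added edges for $u$ in a forest counted by $Z_{G_\lambda}(X\mid b)$. The choices in which they connect $g_u$ to $g'_u$ have total weight
$$(\lambda-1)-\frac{\lambda-1}{\lambda}\bigl(1+(\lambda-1)\bigr)=0.$$
In the other choices, $t_u$ is a leaf. It may always hang from $g_u$, and may hang from $g'_u$ only if $g'_u$ lies in the tree of $r$. Hence
$$Z_{G_\lambda}(X\mid b)=\sum_F\lambda^{|\{u:\ g'_u\text{ lies in the tree of }r\text{ in }F\}|},$$
where $F$ ranges over the forests counted by $Z_G(A\mid b)$. This polynomial has degree at most $m$ and constant term $Z_G(A\mid B)$. So it suffices to evaluate it at $m+1$ values of $\lambda$.

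To do so, form a planar network $G'$ by adding a vertex $v$ with unit edges to $r$ and $b$. If a spanning tree has $v\notin T_X$, then either $v$ is a leaf, or deleting $v$ separates $X$ from $b$. Thus
$$\tau_{G'}-N_{G'}=2\tau_{G_\lambda}+Z_{G_\lambda}(X\mid b).$$
There are at most three weights, and case 3 of Lemma 1 applies. ∎

### B. Few terminals

The following upper bound uses the method of [3], [10], together with trace coordinates as in Fock and Goncharov [21]. We include it to make the running time explicit, and claim no novelty for the method.

**Proposition 1.** *On planar graphs with $n$ nodes and $k\ge1$ terminals, Problem 1 can be solved in time $n^{O(k)}$.*

*Proof.* Assume $X\ne\{r\}$, since otherwise the answer is zero. Deleting the edge from $v$ to its parent shows that
$$\tau_G-N_G=\sum_{u\sim v}Z_G(X\cup\{r,u\}\mid v).$$

Fix $u$. Embed $G$ in the sphere, and puncture the sphere at $X\cup\{r,u,v\}$. The contour of a spanning tree gives a simple closed curve that visits each puncture once. Triangulate its two sides by arcs running close to it. We obtain $O(k)$ arcs, each crossing each edge of the dual graph $G^*$ at most twice.

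Number the sides of each triangle $0,1,2$, give arc $i$ a variable $z_i$, and set
$$\Omega=\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad E(z)=\begin{pmatrix}0&z\\-z^{-1}&0\end{pmatrix}.$$
Choose a crossing direction for each arc. If that crossing leaves a triangle by side $j$ and enters the next by side $j'$, assign it $\Omega^jE(z_i)\Omega^{-j'}$. Assign the inverse to the opposite direction. Multiplying along the edges of $G^*$ defines a flat $SL_2$ connection.

Kenyon's theorem [10] states that the quaternion determinant of the connection Laplacian, which is a Pfaffian of order $2|V(G^*)|$, equals
$$\sum_F\ \prod_{\gamma\text{ a cycle of }F}\bigl(2-\operatorname{tr}M_\gamma\bigr).\tag{3}$$
Here $F$ ranges over the spanning subgraphs of $G^*$ with exactly one cycle in each component, and $M_\gamma$ is the matrix product around $\gamma$. The Laurent polynomial (3) has $O(k)$ variables and exponents $O(n)$. We can therefore interpolate it in time $n^{O(k)}$.

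Contractible cycles contribute zero. Every other system of disjoint cycles is isotopic to one in normal position, in which no curve enters and leaves a triangle by the same side. Its crossing numbers $\nu_i$ with the arcs determine its isotopy class, and the curves can be traced from these numbers.

We have $\Omega^3=E(z)^2=-I$. So up to sign and conjugation, $M_\gamma$ is a product with one factor per crossing, each of the form
$$\begin{pmatrix}z_i&0\\z_i^{-1}&z_i^{-1}\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}z_i&z_i\\0&z_i^{-1}\end{pmatrix}.$$
The product in (3) therefore equals $\pm\prod_iz_i^{\nu_i}$ plus terms of smaller total degree.

It follows that a monomial of largest total degree in (3) identifies one isotopy class, and its coefficient gives the number of subgraphs in that class. Subtract their contribution and repeat. After $n^{O(k)}$ steps, all these numbers are known. By duality, $Z_G(X\cup\{r,u\}\mid v)$ is their sum over the classes consisting of one curve that separates $v$ from the other punctures. ∎

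## VI. Node-order constraints

Suppose the observed nodes carry time stamps. Following [5], a rooted tree is *order-respecting* if the stamps never decrease along a path away from the root. Conditioning the sampler of [1] on this event amounts to drawing a uniform order-respecting spanning tree and trimming it to the root and the stamped nodes.

**Theorem 3.** *(a) Counting order-respecting spanning trees is #P-hard with two stamped nodes, on both classes of Theorem 1.*

*(b) Fix $c>0$. Unless NP = RP, no polynomial-time algorithm samples the trimmed tree within total variation distance $1-n^{-c}$. This holds on simple undirected graphs, with degrees and the number of stamps unbounded, even if all stamps but one are equal.*

*Proof.* (a) Stamp the terminal $x$ earlier than $v$. A tree violates the order exactly when its path from $r$ to $x$ contains $v$. So the count is $\tau_G-N_G$.

(b) For some $\gamma>0$, it is NP-hard to approximate minimum vertex cover within $1+\gamma$ on cubic graphs [22]. Let $H$ be cubic, with $m$ vertices and minimum cover size $\mu\ge m/2$. Fix an integer $M\ge2^{14/\gamma}$.

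Build a network on $\{r,b\}\cup V(H)\cup E(H)$. Use unit edges to join each element of $E(H)$ to its two endpoints, and to join $r$ to all of $V(H)$. Join $b$ to $r$ and to all of $V(H)$ by edges of weight $M$. Stamp the elements of $E(H)$ with time $1$, and $b$ with time $2$.

In an order-respecting tree, the parents of the elements of $E(H)$ form a vertex cover $C$. No vertex of $C$ is a child of $b$, so the tree has weight at most $M^{m-|C|+1}$.

Conversely, attach $b$ and a minimum cover to $r$. Attach the elements of $E(H)$ to this cover, and the remaining vertices to $b$. This tree is order-respecting and has weight $M^{m-\mu+1}$.

The network has at most $6m$ edges. So if order-respecting trees are drawn in proportion to their weight,
$$\Pr\bigl(|C|>(1+\gamma)\mu\bigr)\le2^{6m}M^{-\gamma m/2}\le2^{-m}.$$

To remove the weights, replace each edge of weight $w$ by $w$ parallel paths of length two. This gadget has $w2^{w-1}$ states that connect its ends and $2^w$ states that do not. Uniform spanning trees therefore project to the weighted distribution, and ancestry among the original nodes is preserved.

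The cover $C$ can be read from the trimmed tree. A sampler as in the statement would thus return a $(1+\gamma)$-approximate cover with probability at least $n^{-c}-2^{-m}$, where $n=O(m)$. Repeating it and keeping the smallest valid cover gives NP = RP. ∎

## VII. Conclusion

The node probabilities estimated by loop-erased Steiner-tree sampling are #P-hard to compute on undirected graphs. They can be computed in polynomial time when the graph is planar and the number of terminals is fixed, and dropping either condition makes them hard. Conditioning on infection order is hard even for approximate sampling.

Two questions remain. First, our #P-hardness reductions rely on cancellation, so they do not decide whether very small node probabilities can be approximated efficiently to within a relative error. Second, we do not know whether the planar running time $n^{O(k)}$ can be improved to $f(k)\,n^{O(1)}$.
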